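\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{observation}{Observation}

\newcommand{\F}{\mathbb{F}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calT}{\mathcal{T}}

\begin{document}
\title{A Short Proof of the Capacity of Private Information Retrieval with Eavesdroppers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A user retrieves one of $K$ messages replicated at $N$ servers. Its index must be hidden from any $T$ colluding servers, and all messages must be hidden from an eavesdropper who observes the traffic of any $E<N$ servers. Wang, Sun and Skoglund proved that the capacity of this problem is $C=(1-\frac EN)(1+r+\cdots+r^{K-1})^{-1}$, where $r=\frac{\max(T-E,0)}{N-E}$, and that the servers need $\frac{E}{NC}$ symbols of common randomness per message symbol. We give a short, self-contained proof of their theorem. Each answer in our scheme is a polynomial with one variable per message, and privacy, security and the removal of interference all follow from Lagrange interpolation. The converse is a condensed form of the original one.

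A small modification of the scheme has zero error over any field with at least $2N-E$ elements. This includes the range $T>N-E$, where the original paper left zero error open.
\end{abstract}

\section{Introduction}

Private information retrieval (PIR) lets a user download one of $K$ messages from $N$ servers while concealing which one. Its capacity is the best ratio of message size to download size. Sun and Jafar found the capacity for replicated servers~\cite{SJ17}, and then for servers of which any $T$ may collude~\cite{SJ18}. Wang and Skoglund added an eavesdropper on $E$ servers~\cite{WS17a,WS17b}, settling the case $E\ge T$ and giving bounds for $E<T$. Wang, Sun and Skoglund~\cite{WSS} determined the capacity of this problem, called ETPIR, for all parameters.

Most of the work in~\cite{WSS} goes into achievability for $E<T$. The download is arranged in $K$ layers of sums, as in~\cite{SJ18}. Consecutive layers are linked by precoding matrices that must be private against every $T$ servers and must still form an MDS code once the servers' noise has been projected away. Their existence is shown by a case analysis of block determinants and the Schwartz--Zippel lemma. The range $T>N-E$ needs dummy symbols and a further genericity argument, and $E\ge T$ has a separate scheme and converse.

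We know of no other proof of the full theorem, but there are other constructions without the eavesdropper. Tian, Sun and Chen~\cite{TSC} gave a very simple one for $T=1$. For general $T$, the schemes in~\cite{ZX,XZZ} reduce the message size and the field size while keeping the layers, and D'Oliveira and El Rouayheb~\cite{DE} obtain schemes for $K$ messages by lifting a scheme for two. The recent scheme of Sun and Zhang~\cite{SZ} for coded storage with unresponsive and Byzantine servers also uses layers and generic precoding matrices.

Our contribution is to replace the layers and the precoding matrices by spaces of polynomials. Message $k$ contributes to each answer a polynomial in $z_1,\dots,z_K$ that has low degree in $z_k$. To retrieve message $\theta$, the user makes the contributions of all other messages vanish at certain values of $z_\theta$. The desired contribution has low degree in $z_\theta$, so it can be interpolated from those values. The vanishing conditions are hidden from the servers by secret sharing. The capacity formula then comes from counting monomials.

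Several ingredients are borrowed. Hiding several values in one polynomial is packed secret sharing~\cite{Sh,FY}; it and closely related Reed--Solomon constructions are standard in PIR~\cite{HHG,FGHK}. Masking the answers with an MDS codeword is as in~\cite{WS17a,WS17b,WSS}. The proportions of our download are those of~\cite{SJ18,WSS} (see Observation~\ref{obs:layers}). The converse is the argument of~\cite{WSS}, which builds on~\cite{SJ18}, reorganized around one concave function. No result from these papers is assumed.

\subsection{Notations}

We write $[1:n]=\{1,\dots,n\}$ and $X_{\calN}=(X_n)_{n\in\calN}$. For a vector space $U$ over a field $\F$, let $U[x]_{<j}$ be the space of polynomials in $x$ of degree less than $j$ with coefficients in $U$; it is zero if $j=0$. By \emph{interpolation} we mean the fact that evaluation at $j$ distinct points of $\F$ is a linear bijection $U[x]_{<j}\to U^j$. We also use that a linear surjection of finite vector spaces carries the uniform distribution to the uniform distribution.

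\section{Problem Setup}

The model is that of~\cite{WSS}. Let $K\ge1$, $1\le T\le N$ and $0\le E\le N$. Every server stores $W=(W_1,\dots,W_K)$, where the $W_k$ are independent and uniform on $\F_q^L$. Entropies are in $q$-ary units. The servers also share a random variable $S$.

To retrieve $W_\theta$, the user draws queries $Q^{[\theta]}=(Q_1^{[\theta]},\dots,Q_N^{[\theta]})$. The variables $W$, $S$ and $Q^{[\theta]}$ are mutually independent. Server $n$ returns a function $A_n^{[\theta]}$ of $(Q_n^{[\theta]},W,S)$, and $A^{[\theta]}$ denotes all $N$ answers. There are three requirements.

\begin{itemize}
\item \textbf{$E$-security.} $I(W;Q_\calE^{[\theta]},A_\calE^{[\theta]})=0$ for every $\theta$ and every set $\calE$ of $E$ servers.
\item \textbf{$T$-privacy.} For every set $\calT$ of $T$ servers, the distribution of $(Q_\calT^{[\theta]},A_\calT^{[\theta]},W,S)$ is the same for all $\theta$.
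\item \textbf{Correctness.} The user decodes $W_\theta$ from $(Q^{[\theta]},A^{[\theta]})$ with error probability tending to $0$ along a sequence of schemes with $L\to\infty$. By Fano's inequality,
\[
\delta:=\max_\theta H(W_\theta\mid Q^{[\theta]},A^{[\theta]})=o(L).
\]
\end{itemize}

The rate and the amount of common randomness are
\[
R=\frac{L}{\sum_{n=1}^N H(A_n^{[\theta]})},\qquad \rho=\frac{H(S)}{L}.
\]
By privacy, $R$ does not depend on $\theta$. The capacity is the supremum of the rates attained by such sequences of schemes.

\section{Main Result}

For $E<N$, put
\begin{equation}\label{eq:par}
M=N-E,\qquad t=\max(T-E,0),\qquad r=\frac tM,\qquad
C=\frac MN\cdot\frac1{1+r+\cdots+r^{K-1}}.
\end{equation}
Thus $r=\frac{T-E}{N-E}$ when $E<T$, and $C=1-\frac EN$ when $E\ge T$.

\begin{theorem}[Wang, Sun and Skoglund~\cite{WSS}]\label{thm:main}
If $E<N$, the ETPIR capacity is $C$, and it is achieved with $\rho=\frac{E}{NC}$. Every sequence of schemes meeting the three requirements, whatever its rate, has $\liminf\rho\ge\frac{E}{NC}$. If $E=N$, no such sequence exists and the capacity is zero.
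\end{theorem}

The proof occupies Sections~\ref{sec:general} and~\ref{sec:converse} and works for every prime power $q$. We add two observations.

\begin{observation}\label{obs:zero}
For $E<N$, the rate $C$ and the randomness $\rho=\frac{E}{NC}$ can be attained with zero error, by a scheme that is linear over any extension of $\F_q$ with at least $2N-E$ elements. This answers the question for $T>N-E$ in~\cite[Observation~4]{WSS}. The proof is in Section~\ref{sec:zero} and is not needed for Theorem~\ref{thm:main}.
\end{observation}

\begin{observation}\label{obs:layers}
Let $E<T<N$. A monomial $z_1^{e_1}\cdots z_K^{e_K}$ in our answers has $0\le e_k<M$ for all $k$, and its coefficient involves message $k$ only if $e_k<N-T$. A given set of $\iota\ge1$ messages therefore corresponds to $(N-T)^\iota(T-E)^{K-\iota}$ monomials. This is $N-T$ times the number of sums of that type in~\cite{WSS}, so the layers are implicit in our scheme. The price of the shorter proof is that each message is split into $N-T$ times as many symbols.
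\end{observation}

\section{Achievability}

\subsection{Elemental case $K=2$, $N=3$, $T=2$, $E=1$}

This example is only an illustration. Each message has four symbols $W_{k,1},\dots,W_{k,4}$ from a large field. Fix distinct $a_1,a_2,a_3\notin\{0,1\}$, and suppose that $\theta=1$. For $s\in[1:4]$ the user forms
\[
f_{1,s}=\alpha_s(u)+\alpha'_s(u)\,z_2,\qquad
f_{2,s}=\gamma_s(u)\,(1-z_1)+\gamma'_s(u)\,z_1 .
\]
The polynomials $\alpha_s,\alpha'_s,\gamma_s,\gamma'_s$ have degree at most $2$ and are independent and uniform subject to $\gamma_s(0)=\gamma'_s(1)=0$. Server $n$ receives all $f_{k,s}$ evaluated at $u=a_n$. Any two servers see uniform coefficients, as they would for $\theta=2$.

The servers share uniform symbols $S_0,S_1,S_2$. Server $n$ evaluates
\[
\Phi=u(u-1)(S_0+S_1z_1+S_2z_2)+\sum_{k,s}W_{k,s}f_{k,s}
\]
at $u=a_n$ and returns the coefficients of $1,z_1,z_2$. Each of them is masked by its own noise symbol.

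The user interpolates $\Phi$ in $u$. Both the noise and $W_2$ vanish at $u=z_1=0$ and at $u=z_1=1$. Each substitution leaves two random linear combinations of the symbols of $W_1$, and the four together determine $W_1$ with high probability. The rate is $4/9=C$.

\subsection{General parameters $K,N,T,E$}\label{sec:general}

Let $E<N$ and put $d=M-t=N-\max(T,E)$. We assume $d\ge1$. The remaining case $T=N$ is treated at the end of this subsection.

\subsubsection{Structure of the retrieval scheme}

Take $\F=\F_{q^m}$ with $|\F|\ge N+M$, and fix distinct elements $a_1,\dots,a_N,b_1,\dots,b_M$ of $\F$. Define
\[
V_k=\{v\in\F[z_1,\dots,z_K]:\ \deg_{z_k}v<d,\ \ \deg_{z_l}v<M\text{ for all }l\},
\qquad V=V_1+\cdots+V_K .
\]
Of the $M^K$ monomials with all exponents below $M$, the space $V$ misses exactly those with all exponents at least $d$. Hence
\begin{equation}\label{eq:dim}
\dim V_k=dM^{K-1},\qquad \dim V=M^K-t^K .
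\end{equation}
Each message consists of $J=dM^K$ symbols $W_{k,1},\dots,W_{k,J}\in\F$, so $L=mJ$.

We use one more variable $u$, and $f(a)$ always means substitution of $a$ for $u$. Let
\[
\Gamma=\{(i,j)\in[1:M]^2:\ (j-i)\bmod M\in\{0,\dots,d-1\}\}.
\]
All that matters is that every row and every column of $\Gamma$ has exactly $d$ elements. Put $P_\theta^{\theta}=V_\theta[u]_{<N}$, and for $k\ne\theta$ put
\[
P_k^{\theta}=\{f\in V_k[u]_{<N}:\ f|_{u=b_i,\,z_\theta=b_j}=0\ \text{ for all }(i,j)\in\Gamma\}.
\]

\paragraph{Queries.} The user draws independent uniform polynomials $f_{k,s}\in P_k^\theta$ for $k\in[1:K]$ and $s\in[1:J]$, and sends server $n$ the list
\[
Q_n^{[\theta]}=\big(f_{k,s}(a_n)\big)_{k,s}.
\]

\paragraph{Answers.} Let $g(u)=\prod_{i=1}^M(u-b_i)$. The common randomness $S$ is uniform on $V[u]_{<E}$. Server $n$ returns
\begin{equation}\label{eq:answer}
A_n^{[\theta]}=g(a_n)S(a_n)+\sum_{k,s}W_{k,s}\,f_{k,s}(a_n)\ \in V .
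\end{equation}

\subsubsection{Verification}

\paragraph{Correctness.} The answers are the values at $a_1,\dots,a_N$ of
\[
\Phi=gS+\Phi_1+\cdots+\Phi_K,\qquad \Phi_k=\sum_sW_{k,s}f_{k,s}\in P_k^\theta .
\]
Since $\deg_u\Phi<N$, the user can interpolate $\Phi$. For $(i,j)\in\Gamma$, the substitution $u=b_i$, $z_\theta=b_j$ kills $gS$ and every $\Phi_k$ with $k\ne\theta$. So for each $i$ the user knows $\Phi_\theta(b_i)$ at $d$ values of $z_\theta$. Its degree in $z_\theta$ is less than $d$, so interpolation gives $\Phi_\theta(b_i)$ itself. The user thus obtains
\begin{equation}\label{eq:decode}
\sum_{s=1}^JW_{\theta,s}\,w_s,\qquad\text{where } w_s=\big(f_{\theta,s}(b_1),\dots,f_{\theta,s}(b_M)\big)\in V_\theta^M .
\end{equation}
The vectors $w_s$ are determined by the queries. Because $M\le N$, they are independent and uniform on $V_\theta^M$, which has dimension $J$. They form a basis, and then~\eqref{eq:decode} determines $W_\theta$, except with probability at most
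\[
\sum_{s=1}^J|\F|^{\,s-1-J}<\frac1{q^m-1}.
\]
This tends to $0$ as $m\to\infty$.

\paragraph{$T$-privacy.} Let $\calT$ be any set of $N-d\ge T$ servers. We claim that for all $k$ and $\theta$,
\begin{equation}\label{eq:onto}
\pi:P_k^\theta\to V_k^{\calT},\qquad f\mapsto\big(f(a_n)\big)_{n\in\calT},\qquad\text{is surjective.}
\end{equation}
For $k=\theta$ this is interpolation. For $k\ne\theta$ we have $V_k=U[z_\theta]_{<M}$, where $U$ consists of the elements of $V_k$ that do not involve $z_\theta$. Given $(v_n)_{n\in\calT}\in V_k^\calT$, choose for each $j\in[1:M]$ the polynomial $p_j\in U[u]_{<N}$ with
\[
p_j(a_n)=v_n|_{z_\theta=b_j}\quad(n\in\calT),\qquad\qquad p_j(b_i)=0\quad((i,j)\in\Gamma).
\]
It exists because we have prescribed its values at $(N-d)+d=N$ distinct points. Interpolation in $z_\theta$ gives $f\in V_k[u]_{<N}$ with $f|_{z_\theta=b_j}=p_j$ for all $j$. Then $f\in P_k^\theta$ and $f(a_n)=v_n$ for $n\in\calT$, which proves~\eqref{eq:onto}.

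Consequently the entries $f_{k,s}(a_n)$, $n\in\calT$, are independent and uniform on the spaces $V_k$, whatever $\theta$ is. They are independent of $(W,S)$, and the answer rule~\eqref{eq:answer} does not involve $\theta$. This proves privacy.

\paragraph{$E$-security.} By interpolation, and because $g(a_n)\ne0$, the masks $g(a_n)S(a_n)$ at any $E$ servers are jointly uniform on $V^E$. These servers' answers are therefore uniform and independent of $(W,Q^{[\theta]})$. Since the queries are independent of $W$, security follows.

\paragraph{Achievable rate.} An answer has $\dim V$ symbols of $\F$, and $S$ has $E\dim V$ symbols. By~\eqref{eq:dim} and $d/M=1-r$,
\[
R\ge\frac{J}{N\dim V}=\frac MN\cdot\frac{1-r}{1-r^K}=C,
\qquad
\rho=\frac{E\dim V}{J}=\frac{E}{NC}.
\]

\paragraph{The case $T=N$.} Here $r=1$ and $C=\frac{M}{NK}$. The scheme above with $t=0$ and $d=M$ is correct and $E$-secure, with rate $M/N$ and $\rho=E/M$. The user runs it once for each of the $K$ messages, with fresh queries and fresh common randomness each time. Nothing that is sent depends on $\theta$, and the masks at any $E$ servers are still jointly uniform. The rate is $\frac M{NK}=C$, and $\rho=\frac{KE}{M}=\frac E{NC}$.

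\medskip
This completes the achievability part of Theorem~\ref{thm:main}.

\subsection{Zero error}\label{sec:zero}

We now prove Observation~\ref{obs:zero}, using a variant of the invariance argument in~\cite[Lemma~1]{SJ18}. As before, it suffices to treat $d\ge1$.

Let $Z_k=g\cdot V_k[u]_{<E}$. This space lies in $P_k^\theta$ for every $\theta$, and it is the kernel of the map $P_k^\theta\to V_k^M$, $f\mapsto(f(b_i))_i$. Hence $\dim(P_k^\theta/Z_k)\le J$, with equality for $k=\theta$. Modify the scheme as follows: independently for each $k$, draw $\mathbf f_k=(f_{k,1},\dots,f_{k,J})$ uniformly among the tuples in $P_k^\theta$ that span $P_k^\theta/Z_k$. The vectors $w_s$ in~\eqref{eq:decode} now always form a basis. Security, download size and $\rho$ are unchanged.

For privacy, fix $k$ and take $\calT$ and $\pi$ as in~\eqref{eq:onto}. The space $Y=V_k^\calT/\pi(Z_k)$ does not depend on $\theta$. Let $\Omega$ be the set of $J$-tuples in $V_k^\calT$ whose images span $Y$. By~\eqref{eq:onto}, $\pi(\mathbf f_k)\in\Omega$. Consider the group of maps
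\[
\mathbf y\mapsto\mathbf yG+\pi(\boldsymbol\zeta),\qquad G\in GL_J(\F),\quad\boldsymbol\zeta\in Z_k^J .
\]
It acts transitively on $\Omega$, because any two linear surjections $\F^J\to Y$ differ by an automorphism of $\F^J$. It preserves the distribution of $\pi(\mathbf f_k)$, because $\mathbf f\mapsto\mathbf fG+\boldsymbol\zeta$ permutes the tuples from which $\mathbf f_k$ is drawn. So $\pi(\mathbf f_k)$ is uniform on $\Omega$ for every $\theta$. The $K$ tuples are independent, and privacy follows as before.

\section{Converse}\label{sec:converse}

Fix a scheme. For $k\in\{0,\dots,K\}$ and $j\in\{0,\dots,N\}$, define the average
\[
h_k^\theta(j)=\binom Nj^{-1}\sum_{|\calN|=j}H\big(A_\calN^{[\theta]}\mid W_{[1:k]},Q^{[\theta]}\big),
\]
where $\calN$ ranges over sets of servers. Each of the three requirements gives one property of these functions.

\begin{lemma}\label{lem:h}
The function $h_k^\theta$ is nondecreasing and concave, with $h_k^\theta(0)=0$. Moreover:
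\begin{enumerate}
\item[(a)] for $j\le T$, the value $h_k^\theta(j)$ does not depend on $\theta$;
\item[(b)] the value $h_k^\theta(E)$ does not depend on $k$;
\item[(c)] $h_{k-1}^k(N)\ge L-\delta+h_k^k(N)$ for $k\in[1:K]$.
\end{enumerate}
\end{lemma}

\begin{proof}
Concavity is Han's argument~\cite{Han}. The increment $h_k^\theta(j+1)-h_k^\theta(j)$ is the average, over all orderings $n_1,\dots,n_N$ of the servers, of
\[
H\big(A_{n_{j+1}}^{[\theta]}\mid A_{n_1}^{[\theta]},\dots,A_{n_j}^{[\theta]},W_{[1:k]},Q^{[\theta]}\big)\ge0 .
\]
For $j\ge1$, removing $A_{n_1}^{[\theta]}$ from the conditioning cannot decrease this entropy, and it turns the average into the preceding increment.

Next, $A_\calN^{[\theta]}$ is a function of $(Q_\calN^{[\theta]},W,S)$, and $(W,S)$ is independent of $Q^{[\theta]}$. So $(A_\calN^{[\theta]},W)$ is conditionally independent of $Q^{[\theta]}$ given $Q_\calN^{[\theta]}$, and
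\[
H\big(A_\calN^{[\theta]}\mid W_{[1:k]},Q^{[\theta]}\big)=H\big(A_\calN^{[\theta]}\mid W_{[1:k]},Q_\calN^{[\theta]}\big).
\]
If $|\calN|\le T$, privacy makes the right side independent of $\theta$. If $|\calN|=E$, security makes it equal to $H(A_\calN^{[\theta]}\mid Q_\calN^{[\theta]})$. This proves (a) and (b). Finally,
\[
h_{k-1}^k(N)-h_k^k(N)=I\big(W_k;A^{[k]}\mid W_{[1:k-1]},Q^{[k]}\big)\ge L-\delta
\]
by independence and correctness, which proves (c).
\end{proof}

\subsection{The proof of $R\le C$}

Put $x_k=h_{k-1}^k(N)-h_{k-1}^k(E)$ for $k\in[1:K]$, and $x_{K+1}=0$. By (b) and (c),
\begin{equation}\label{eq:step}
x_k\ge L-\delta+\big[h_k^k(N)-h_k^k(E)\big],
\end{equation}
and the bracket is nonnegative. If $E=N$, this says $0\ge L-\delta$, which is false for large $L$. So assume $E<N$.

We claim that the bracket is at least $r\,x_{k+1}$. This is clear if $E\ge T$ or $k=K$, since then $r\,x_{k+1}=0$. Otherwise monotonicity, (a) and concavity give, in turn,
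\[
h_k^k(N)-h_k^k(E)\ \ge\ h_k^k(T)-h_k^k(E)\ =\ h_k^{k+1}(T)-h_k^{k+1}(E)\ \ge\ \frac{T-E}{N-E}\,x_{k+1}.
\]
Iterating~\eqref{eq:step} now yields $x_1\ge(L-\delta)(1+r+\cdots+r^{K-1})$. Concavity also gives $h_0^1(E)\ge\frac ENh_0^1(N)$, that is, $x_1\le\frac MNh_0^1(N)$. Therefore
\begin{equation}\label{eq:download}
\sum_{n=1}^NH(A_n^{[1]})\ \ge\ h_0^1(N)\ \ge\ \frac{L-\delta}{C}.
\end{equation}
Since $\delta=o(L)$, no rate above $C$ is achievable.

\subsection{The proof of $\rho\ge\frac{E}{NC}$}

Given the messages and the queries, the answers are functions of $S$. Hence (b), concavity and~\eqref{eq:download} give
\[
H(S)\ \ge\ h_K^1(E)\ =\ h_0^1(E)\ \ge\ \frac EN\,h_0^1(N)\ \ge\ \frac{E}{NC}\,(L-\delta).
\]
Dividing by $L$ and letting $L\to\infty$ completes the proof of Theorem~\ref{thm:main}. \qed

\section{Conclusions}

The ETPIR capacity theorem follows from interpolation and the concavity of average entropy. One explicit scheme handles $E<T$ and $E\ge T$ whenever $\max(T,E)<N$, and repeating it handles $E<T=N$. The pattern $\Gamma$ takes the place of the precoding matrices of~\cite{WSS}: its rows give correctness and its columns give privacy. Setting $E=0$ gives a proof of the capacity with colluding servers~\cite{SJ18} that does not use layers. We have not tried to minimize the message size or the upload cost.

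\end{document}
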